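\documentclass[conference]{IEEEtran}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{myproof}{\emph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\ts}{\boldsymbol{\theta}^*}
\newcommand{\est}{\boldsymbol{\hat{\theta}}}
\newcommand{\err}{\boldsymbol{\tilde{\theta}}}

\title{\LARGE \bf A short scalar proof of the error bound for
constant gain least-mean-squares algorithms}
\author{Claude}
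\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Clark bounded the mean-squared error of the constant gain
least-mean-squares (LMS) algorithm under a matrix inequality on the
second- and fourth-order moments of the design vector. This work derives
their bound, with the same constants at every iteration, by expanding one
square for a single LMS step taken from a deterministic point. The proof
uses no auxiliary lemma and no error covariance matrix. It also shows
that the contraction factor is nonnegative, which the original argument
needs but does not check. Examples show that the bound is attained and
mark the limits of its validity.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onstant} gain least-mean-squares (LMS) algorithms are a
basic tool of adaptive signal processing, and their use depends on knowing
which gains keep the estimation error under control. Familiar criteria
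involve only second-order moments of the design vector
\cite{widrow,zhu}. Fourth-order moments appear in the exact mean-square
analyses, which have been carried out through energy conservation
\cite{alnaffouri,sayed} and through recursions for the error covariance
\cite{defossez,jain}. Related Lyapunov inequalities govern linear systems
with independent random coefficients \cite{hosoe19,hosoe22}. Liu and Clark
\cite[Theorem 1]{liu} obtained an explicit LMS error bound from such an
inequality, allowing a general weight $\bP\succ0$.

Their proof, however, is longer than the result requires. It expands a
matrix recursion into seven terms, conditions on the history, and applies
the hypothesis under a trace by means of a Cholesky factor of the error's
second-moment matrix. Here, we keep the scalar residual intact and apply
the hypothesis while the error is still a fixed vector. What remains is
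one scalar inequality, which supplies both the recursion and the sign
needed to iterate it.

The ingredients are classical. The closest earlier result is the weighted
variance relation of Al-Naffouri and Sayed \cite{alnaffouri,sayed}, whose
LMS case is the identity computed in our proof. The three-term expansion
is the usual first step for stochastic gradient methods
\cite[Theorem 3.1]{gower}, bounding one step from a fixed state is the
Foster--Lyapunov drift method \cite{meyn}, and subtracting the limiting
constant is taken from \cite[Theorem 4.6]{bottou}. The contribution is a
proof with fewer steps rather than a new method, and none of these results
is invoked in it.

Section \ref{sec:bounds} states and proves the bound and compares the
proof with earlier ones. Section \ref{sec:examples} works out three
examples, and Section \ref{sec:conclusion} concludes.

\section{Error Bounds of LMS}
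\label{sec:bounds}

An unknown parameter $\ts\in\mathbb{R}^m$ is observed through
\begin{align}
z_k=\bh_k^T\ts+\epsilon_k,\qquad k=1,2,\dots,
\label{eq:model}
\end{align}
where the noise $\epsilon_k$ has mean zero and variance
$\sigma_\epsilon^2$. Each design vector $\bh_k\in\mathbb{R}^m$ has finite
fourth-order moments, and $\bR:=\E[\bh_k\bh_k^T]$ does not depend on $k$.
LMS with gain $a>0$ is the recursion
\begin{align}
\est_k=\est_{k-1}+a\,(z_k-\bh_k^T\est_{k-1})\,\bh_k .
\label{eq:lms}
\end{align}
We write $\err_k:=\est_k-\ts$ and assume that $\E\|\err_0\|_2^2<\infty$
and that, for each $k$,
\begin{align}
\err_{k-1},\ \bh_k,\ \epsilon_k\ \text{ are mutually independent.}
\label{eq:indep}
\end{align}
This holds, for instance, when $\est_0$ and all the $\bh_k$ and
$\epsilon_k$ are independent. The independence of $\bh_k$ and $\err_{k-1}$
is not listed in \cite{liu}, but it is used there to factor the moments of
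$\bh_k$ from $\E[\err_{k-1}\err_{k-1}^T]$. Example \ref{ex:dependent}
shows that the theorem is false if it is omitted.

\begin{thm}[Liu and Clark \cite{liu}]
\label{thm:main}
Suppose that $\bP\succ0$ and $\chi>0$ satisfy, for all $k\geq1$,
\begin{align}
\bQ_k:=a\E[\bh_k\bh_k^T\bP\bh_k\bh_k^T]-\bP\bR-\bR\bP\preceq-\chi\bP.
\label{eq:lmi}
\end{align}
Let $V(\bx):=\bx^T\bP\bx$, $q:=1-a\chi$, and
$c:=a\sigma_\epsilon^2\tr(\bP\bR)/\chi$. Then, for all $k\geq1$,
\begin{align}
\E\|\err_k\|_2^2\leq
\Pi_k:=\frac{q^k\,\E V(\err_0)+(1-q^k)\,c}{\lambda_{\min}(\bP)}<\infty,
\label{eq:bound}
\end{align}
and
\begin{align}
\lim_{k\to\infty}\Pi_k=
\frac{a\sigma_\epsilon^2\tr(\bP\bR)}{\chi\,\lambda_{\min}(\bP)}.
\label{eq:limit}
\end{align}
\end{thm}

\begin{myproof}
Step $k$ sends a fixed error $\bx\in\mathbb{R}^m$ to $\bx+ar\bh_k$, where
$r=\epsilon_k-\bh_k^T\bx$. Averaging over $\epsilon_k$ replaces $r$ by
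$-\bh_k^T\bx$ and $r^2$ by $(\bh_k^T\bx)^2+\sigma_\epsilon^2$. Hence, by
\eqref{eq:lmi},
\begin{align}
&\E V(\bx+ar\bh_k)\nonumber\\
&\quad=V(\bx)+2a\,\E[r\,\bh_k^T\bP\bx]+a^2\,\E[r^2\,\bh_k^T\bP\bh_k]
\nonumber\\
&\quad=V(\bx)+a\,\bx^T\bQ_k\bx+a^2\sigma_\epsilon^2\tr(\bP\bR)\nonumber\\
&\quad\leq c+q\,\big(V(\bx)-c\big).
\label{eq:step}
\end{align}
The left side is nonnegative and $V$ is unbounded, so $q\geq0$. By
\eqref{eq:indep} and Tonelli's theorem, integrating \eqref{eq:step} over
the law of $\err_{k-1}$ gives
\begin{align*}
\E V(\err_k)-c&\leq q\,\big(\E V(\err_{k-1})-c\big)\\
&\leq\dots\leq q^k\big(\E V(\err_0)-c\big).
\end{align*}
Now $\lambda_{\min}(\bP)\|\bx\|_2^2\leq V(\bx)$ yields \eqref{eq:bound},
and $0\leq q<1$ yields \eqref{eq:limit}.
\end{myproof}

\noindent Choosing the identity as the weight recovers
\cite[Corollary 2]{liu}.

\begin{corollary}
\label{cor:identity}
Suppose that $\chi>0$ satisfies, for all $k\geq1$,
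\begin{align}
a\E\big[\|\bh_k\|_2^2\,\bh_k\bh_k^T\big]-2\bR\preceq-\chi\bI .
\label{eq:lmi_identity}
\end{align}
Then $\E\|\err_k\|_2^2\leq\Pi_k<\infty$ for all $k\geq1$, with
$\Pi_k\to a\sigma_\epsilon^2\tr(\bR)/\chi$.
\end{corollary}

\noindent Two remarks relate this to the original statement.

\begin{remark}
The sequence $\Pi_k$ in \eqref{eq:bound} is exactly the one obtained in
\cite{liu}, and, as there, the $\bh_k$ need not be identically
distributed. Two hypotheses of \cite{liu} were not needed, namely normality
of the noise and $\chi<2/a$.
\end{remark}

\begin{remark}
The restriction $0<\chi<2/a$ gives only $|q|<1$. That does not justify
iterating the one-step estimate, since a negative factor reverses
inequalities. The proof above closes this gap: \eqref{eq:lmi} itself
forces $\chi\leq1/a$.
\end{remark}

\begin{table}[htbp]
\centering
\caption{Steps of earlier arguments that the present proof omits.}
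\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.6cm}p{5.2cm}}
\hline
\textbf{Argument} & \textbf{Steps omitted here}\\
\hline
Original proof \cite{liu} &
Seven-term matrix expansion, conditioning on the history, Cholesky
factorization, geometric series\\
Energy conservation \cite{alnaffouri,sayed} &
Weighted a priori and a posteriori errors, the energy identity linking
them, and its reduction to a variance relation\\
Covariance method \cite{defossez,jain} &
Bias--variance decomposition, matrix recursion for the covariance\\
Random coefficients \cite[Theorem 3]{hosoe22} &
Products of random transition matrices, summation of the impulse
response\\
Stochastic gradient \cite[Theorem 3.1]{gower} &
Separate lemma on the gradient's second moment, which doubles the noise
term\\
\hline
\end{tabular}
\end{table}

Table \ref{tab:compare} lists what has been removed. Its first row is the
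only earlier proof of Theorem \ref{thm:main} that we know of. The other
rows concern neighboring results, which have aims of their own. Most of
the saving comes from the order of operations. Condition \eqref{eq:lmi}
means, by definition, that $\bx^T\bQ_k\bx\leq-\chi V(\bx)$ for each fixed
$\bx$, so using it before averaging over the error takes no matrix
argument. For a reader who already has the weighted variance relation of
\cite{alnaffouri,sayed}, the saving is modest, since that relation can
stand in for the two equalities in \eqref{eq:step}. The advantage over
that route is that those two equalities are the whole derivation.

\section{Numerical examples}
\label{sec:examples}

The following examples are computed in closed form. In each, the
$\epsilon_k$ are independent $\mathcal{N}(0,\sigma_\epsilon^2)$ variables,
and the noise sequence, the design sequence, and $\est_0$ are mutually
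independent. The first shows that the constants in \eqref{eq:bound} cannot
be improved in general.

\begin{example}
\label{ex:sharp}
Let the $\bh_k$ be independent $\mathcal{N}(\boldsymbol{0},\bI)$ vectors,
so that $\bR=\bI$ and $\E[\|\bh_k\|_2^2\,\bh_k\bh_k^T]=(m+2)\bI$. For
$a<2/(m+2)$, condition \eqref{eq:lmi_identity} is an equality with
$\chi=2-(m+2)a$. Every inequality in the proof is then an equality, and
\begin{align*}
\E\|\err_k\|_2^2=\Pi_k\longrightarrow
\frac{a\,m\,\sigma_\epsilon^2}{2-(m+2)a}.
\end{align*}
For $m=2$, $\sigma_\epsilon=0.1$, and $a=0.4999$, the limit is $24.995$.
Thus the upper bound $25.0$ reported for Example 1A of \cite{liu} is, up
to rounding, the exact steady-state error.
\end{example}

The second example explains why \eqref{eq:indep} has to be assumed.

\begin{example}
\label{ex:dependent}
Let $m=1$, $a=1$, and $\tilde\theta_0=1$. Draw $h$ once, equal to $1$ with
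probability $15/16$ and to $2$ otherwise, and put $h_k=h$ for all $k$.
Then $\E h^4-2\E h^2=31/16-38/16=-7/16$, so every hypothesis written in
\cite{liu} holds with $P=1$ and $\chi=7/16$. Given $h=2$, however,
$\tilde\theta_k=-3\tilde\theta_{k-1}+2\epsilon_k$ has mean $(-3)^k$.
Therefore $\E\tilde\theta_k^2\geq9^k/16\to\infty$.
\end{example}

The last example concerns design vectors with linearly dependent elements.
Although \cite{liu} applies Theorem \ref{thm:main} to this case, its
hypothesis cannot hold there. Indeed, if $\bR\bv=\boldsymbol{0}$ with
$\bv\neq\boldsymbol{0}$, then $\bh_k^T\bv=0$ almost surely, so
$\bv^T\bQ_k\bv=0>-\chi V(\bv)$. The error component in the kernel of $\bR$
never changes, and the theorem should be applied on the range of $\bR$.

\begin{example}
\label{ex:singular}
Let $\bh_k=g_k[1\ \ 1]^T$ with independent standard normal $g_k$, which
has the covariance of Example 1D in \cite{liu}. The error along
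$\bv=[1\ \ {-1}]^T/\sqrt2$ is constant. The error along $[1\ \ 1]^T/\sqrt2$
follows a scalar LMS recursion with design variable $\sqrt2\,g_k$, whose
second and fourth moments are $2$ and $12$. For $a<1/3$, Corollary
\ref{cor:identity} applies to this recursion with equality and
$\chi=4-12a$. Hence
\begin{align*}
\lim_{k\to\infty}\E\|\err_k\|_2^2
=\E\big[(\bv^T\err_0)^2\big]+\frac{a\sigma_\epsilon^2}{2-6a}.
\end{align*}
The error stays bounded, but unlike \eqref{eq:limit} its limit depends on
the initial estimate.
\end{example}

\section{Conclusion and future work}
\label{sec:conclusion}

Theorem \ref{thm:main} and Corollary \ref{cor:identity} follow, with their
original constants, from the single inequality \eqref{eq:step}. Letting
$\bx$ grow in that inequality fixes the sign of the contraction factor,
and averaging over $\bx$ gives the error recursion. The resulting bound is
exact for white Gaussian design vectors.

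A natural next question is whether an equally short argument covers design
vectors that are correlated in time. Example \ref{ex:dependent} shows that
\eqref{eq:lmi} alone will not suffice, so such a result would need an
additional hypothesis on their dependence.

\begin{thebibliography}{99}

\bibitem{widrow}
B.~Widrow and S.~D. Stearns, \emph{Adaptive Signal Processing}.
Prentice-Hall, 1985.

\bibitem{zhu}
J.~Zhu and J.~C. Spall, ``Error bound analysis of the least-mean-squares
algorithm in linear models,'' in \emph{Proc. Conf. Information Sciences
and Systems}, 2015.

\bibitem{alnaffouri}
T.~Y. Al-Naffouri and A.~H. Sayed, ``Transient analysis of data-normalized
adaptive filters,'' \emph{IEEE Trans. Signal Process.}, vol.~51,
pp.~639--652, 2003.

\bibitem{sayed}
A.~H. Sayed, T.~Y. Al-Naffouri, and V.~H. Nascimento, ``Energy
conservation in adaptive filtering,'' in \emph{Nonlinear Signal and Image
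Processing: Theory, Methods, and Applications}, K.~E. Barner and G.~Arce,
Eds. CRC Press, 2003, pp.~1--35.

\bibitem{defossez}
A.~D\'efossez and F.~Bach, ``Constant step size least-mean-square:
Bias-variance trade-offs and optimal sampling distributions,''
arXiv:1412.0156, 2014.

\bibitem{jain}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and
A.~Sidford, ``A Markov chain theory approach to characterizing the minimax
optimality of stochastic gradient descent (for least squares),''
arXiv:1710.09430, 2017.

\bibitem{hosoe19}
Y.~Hosoe and T.~Hagiwara, ``Equivalent stability notions, Lyapunov
inequality, and its application in discrete-time linear systems with
stochastic dynamics determined by an i.i.d. process,'' \emph{IEEE Trans.
Autom. Control}, vol.~64, no.~11, pp.~4764--4771, 2019.

\bibitem{hosoe22}
Y.~Hosoe, T.~Okamoto, and T.~Hagiwara, ``$H_2$ performance analysis and
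synthesis for discrete-time linear systems with dynamics determined by an
i.i.d. process,'' arXiv:2209.03606, 2022.

\bibitem{liu}
C.~Liu and A.~D. Clark, ``Error bounds of constant gain least-mean-squares
algorithms,'' arXiv preprint, Jan. 2024.

\bibitem{gower}
R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin, and
P.~Richt\'arik, ``SGD: General analysis and improved rates,''
arXiv:1901.09401, 2019.

\bibitem{meyn}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic
Stability}. Springer, 1993.

\bibitem{bottou}
L.~Bottou, F.~E. Curtis, and J.~Nocedal, ``Optimization methods for
large-scale machine learning,'' arXiv:1606.04838, 2016.

\end{thebibliography}
\end{document}
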